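# When the Surface Pressure Determines an Airfoil: Uniqueness, Nonuniqueness, and Adjoint-Free Pressure Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an airfoil is determined by its surface pressure, recorded as a function of the chordwise coordinate. The answer depends on the position of the front stagnation point. If that point is the leading edge, the pressure determines the airfoil up to a vertical translation. This holds for every subsonic full-potential flow, without smallness, convexity, or symmetry assumptions. If the stagnation point lies elsewhere, uniqueness fails already for incompressible flow: arbitrarily close to every regular airfoil in this position, there are two different airfoils with exactly the same pressure on both surfaces. The uniqueness proof rests on a monotonicity identity. For symmetric class-shape-transformation airfoils of any order, the identity also shows that the projected pressure misfit is the gradient of a convex function. The resulting design method needs no adjoint equation and converges to the target globally and linearly under directional error tolerances.

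## 1. Introduction

In pressure matching, a designer prescribes the pressure at chordwise stations and deforms an airfoil until the computed pressure agrees with it. Macedo and Bueno [10] study this problem for the full-potential equation with a class-shape-transformation (CST) parametrization. For affine state equations, they give solver tolerances under which inexact adjoint gradients drive the true gradient to zero.

Such a guarantee concerns stationary points, whereas the purpose of the computation is to find the airfoil. This leads to two questions. Does the pressure determine the airfoil? If it does, can an inexact method be guaranteed to find it?

The classical inverse theory mainly prescribes the speed on a conformal circle or as a function of arclength. In that setting, Lighthill [9] identified the integral constraints on the data; see [5, 6] for compressible flow and further developments. Data given in a Cartesian coordinate are a different, long-recognized problem [19], since the correspondence with the circle is then unknown. Solvability of problems of this type is studied in [6, 11]. Salimov and Khasanova [15] prescribe the velocity potential as a function of the abscissa and find up to two solutions, with different free-stream directions. For supersonic flow past a wedge, Chen, Pu, and Zhang [3] prove well-posedness for data of small variation. The author knows of no earlier global uniqueness theorem for the chordwise pressure of a lifting airfoil in compressible flow, and of no example of nonuniqueness with the free stream fixed.

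This paper contributes three results.

1. When the stagnation point is the leading edge, the pressure determines the airfoil among all airfoils (Theorem 3.3).
2. For symmetric CST airfoils, pressure matching is a convex problem, and an inexact adjoint-free method solves it at a linear rate from any starting design (Theorem 4.3).
3. When the stagnation point is not the leading edge, uniqueness fails in every neighborhood of every regular airfoil (Theorem 5.6).

The first two results hold at all subsonic speeds. The third is proved for incompressible flow, where it shows that the hypothesis of the first is sharp. All three concern the continuous flow model.

Several ingredients are borrowed. Streamline coordinates were used for airfoil design by Barron [1], and the use of the pressure as a variational integrand goes back to Bateman; see [2]. Comparison theorems for free-streamline flows, due to Lavrentiev and Serrin [16], are predecessors of the uniqueness result. Updating a shape directly from its pressure misfit is the idea of Garabedian and McFadden [8]. The nonuniqueness proof uses a linearization of Plotnikov's type [12], the logarithmic scaling of weak two-dimensional potential wells [17], and the bifurcation argument of Crandall and Rabinowitz [4].

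Section 2 fixes the flow model. Section 3 proves the monotonicity identity and uniqueness. Section 4 analyzes the design method. Section 5 constructs the pairs of airfoils with equal pressure, and Section 6 concludes.

## 2. Full-potential flow and the pressure diagram

**Definition 2.1 (Airfoil).** An *airfoil* is a set
$$K=\{(x,y):\ 0\le x\le1,\ y^-(x)\le y\le y^+(x)\},$$
where $y^\pm$ are continuous, $y^-<y^+$ on $(0,1)$, and $y^-=y^+$ at the leading edge $x=0$ and the trailing edge $x=1$. Its boundary is an arc with Hölder continuous unit tangent that begins and ends at the trailing edge. The two tangents there are distinct and not vertical.

The airfoil is *regular* if this arc is $C^\infty$, has a vertical tangent only at the leading edge, and has nonzero curvature there.

Write $\mathbf q=(u,v)$ for the velocity. As in [10], the density and pressure are
$$\rho=\Big(1-\frac{\gamma-1}{\gamma+1}|\mathbf q|^2\Big)^{1/(\gamma-1)},\qquad p=\frac{\gamma+1}{2\gamma}\rho^\gamma ,$$
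so the sonic speed is $1$. The incompressible model is $\rho=1$, $p=-|\mathbf q|^2/2$.

Fix a free stream $\mathbf q_\infty$ with $u_\infty>0$. A *flow* past $K$ is a field that is smooth in $\Omega=\mathbb R^2\setminus K$, continuous on $\overline\Omega$, tangent to $\partial K$, and satisfies
$$\operatorname{curl}\mathbf q=0,\qquad \operatorname{div}(\rho\mathbf q)=0,\qquad \mathbf q\to\mathbf q_\infty\ \text{ at infinity}.$$
It must leave the airfoil at the trailing edge, meaning that $u\ge0$ on $\partial K$ near that point. Together with continuity, this is the Kutta condition. In the compressible model we also require $\sup|\mathbf q|<1$.

The *pressure diagram* is the pair $p^\pm(x)=p(x,y^\pm(x))$. For a fixed free stream, it is equivalent to the pressure coefficient on the two surfaces.

**Definition 2.2 (Ideal incidence).** A flow is at *ideal incidence* if it has no surface stagnation point with $0<x<1$.

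The name follows Theodorsen [18]. Since the pressure determines the speed, ideal incidence can be read from the diagram.

We use two results of Finn and Gilbarg [7]; see also [2]. Let $\Gamma$ be the clockwise circulation and $R=|(x,y)|$. Then, for some $\kappa>0$,
$$\mathbf q=\mathbf q_\infty+\Gamma\,\mathbf k(x,y)+O(R^{-1-\kappa}),\qquad \int_0^1(p^--p^+)\,dx=\rho_\infty u_\infty\Gamma .\tag{2.1}$$
Here $\mathbf k$ is smooth, homogeneous of degree $-1$, and independent of the airfoil. The second formula is the Kutta–Joukowski theorem.

As a function of $\mathbf q$, $-p$ has gradient $\rho\mathbf q$. Its Hessian has eigenvalues $\rho$ and $\rho(1-M^2)$, where $M$ is the local Mach number. Therefore
$$D(\mathbf q_2,\mathbf q_1):=p_1-p_2-\rho_1\mathbf q_1\cdot(\mathbf q_2-\mathbf q_1)\ \ge\ c\,|\mathbf q_2-\mathbf q_1|^2\tag{2.2}$$
on each closed subsonic disc, with $c>0$.

## 3. Uniqueness at ideal incidence

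### 3.1. Streamline coordinates

Let $\psi$ be the stream function, with $\psi_y=\rho u$, $\psi_x=-\rho v$, and $\psi=0$ on $\partial K$. Let $\Pi=\mathbb R^2\setminus([0,1]\times\{0\})$.

**Lemma 3.1.** *At ideal incidence, $u>0$ in $\Omega$, and $(x,y)\mapsto(x,\psi)$ is a diffeomorphism of $\Omega$ onto $\Pi$. Its inverse $y=Y(x,\psi)$ has traces $y^\pm$ on the two sides of the slit. In these coordinates,*
$$a:=Y_x=\frac vu,\qquad b:=Y_\psi=\frac1{\rho u},\qquad v_x+p_\psi=0.\tag{3.1}$$

*Proof.* On each surface the velocity is a nonvanishing tangent field that points toward the trailing edge. Hence $u\ge0$ on $\partial K$. Differentiating the potential equation in $x$ gives a linear elliptic equation for $u$ without a zeroth-order term. Since $u_\infty>0$, the strong maximum principle gives $u>0$.

Thus $\psi$ increases strictly along vertical lines in $\Omega$ and tends to $\pm\infty$ as $y\to\pm\infty$. This proves the assertions about $Y$. The last equation in (3.1) is the momentum equation $\rho\mathbf q\cdot\nabla v+p_y=0$, divided by $\rho u$. ∎

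### 3.2. The monotonicity identity

Two flows will be compared at equal values of $(x,\psi)$.

**Proposition 3.2 (Monotonicity identity).** *Consider two flows at ideal incidence with the same free stream and the same circulation. Then*
$$\begin{aligned}&\int_0^1(p_1^+-p_2^+)(y_2^+-y_1^+)\,dx-\int_0^1(p_1^--p_2^-)(y_2^--y_1^-)\,dx\\&\qquad=\iint_\Pi\big[b_1D(\mathbf q_2,\mathbf q_1)+b_2D(\mathbf q_1,\mathbf q_2)\big]\,dx\,d\psi .\end{aligned}\tag{3.2}$$

*Proof.* Since $b_1\rho_1\mathbf q_1=(1,a_1)$,
$$b_1D(\mathbf q_2,\mathbf q_1)=b_1(p_1-p_2)-(u_2-u_1)-a_1(v_2-v_1).\tag{3.3}$$
Add the same formula with the indices exchanged, and put $H=Y_2-Y_1$. By (3.1), the integrand on the right of (3.2) equals
$$H_x(v_2-v_1)+H_\psi(p_2-p_1)=\partial_x\big[H(v_2-v_1)\big]+\partial_\psi\big[H(p_2-p_1)\big].$$

Integrate over a large square from which a thin rectangle around the slit has been removed. The functions $H$, $v_i$, and $p_i$ are bounded near the slit. Hence the inner boundary terms converge to the left side of (3.2).

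The circulations agree, so (2.1) shows that in physical coordinates $\nabla(\psi_2-\psi_1)=O(R^{-1-\kappa})$. Thus $\psi_2-\psi_1$ is bounded at infinity, and so is $H$. Using (2.1) again, $\mathbf q_2-\mathbf q_1=O(R^{-1-\kappa})$ in streamline coordinates. The outer boundary terms therefore vanish in the limit. The integrand is nonnegative, so monotone convergence completes the proof. ∎

**Theorem 3.3 (Global uniqueness).** *Let $K_1$ carry a flow at ideal incidence. Let $K_2$ be any airfoil carrying a flow with the same free stream and the same pressure diagram. Then $K_2$ is a vertical translate of $K_1$.*

*Proof.* The second flow is also at ideal incidence, and it has the same circulation by (2.1). The left side of (3.2) is zero, so (2.2) gives $\mathbf q_1=\mathbf q_2$ on $\Pi$. By (3.1), $Y_2-Y_1$ is constant on the connected set $\Pi$. Taking traces proves the claim. ∎

**Remark 3.4.** Ideal incidence depends on the axes. A lifting airfoil at another incidence can be described in axes whose $y$-direction is tangent to it at the front stagnation point. If it satisfies Definition 2.1 in these axes and $u_\infty>0$, Theorem 3.3 applies to the pressure recorded along the new $x$-axis.

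## 4. An adjoint-free method with directional tolerances

Let $B_0,\dots,B_n$ be the Bernstein polynomials of any degree $n$. Define
$$S_{\mathbf z}=\sum_{i=0}^nz_iB_i,\qquad N_i=\sqrt x\,(1-x)B_i,\qquad f_{\mathbf z}=\sum_{i=0}^nz_iN_i .$$
The symmetric CST airfoil with coefficients $\mathbf z$ has surfaces $y^\pm=\pm f_{\mathbf z}$.

**Assumption 4.1.** The free stream is horizontal, and $\mathcal Z\subset\mathbb R^{n+1}$ is nonempty, compact, and convex. For each $\mathbf z\in\mathcal Z$, we have $S_{\mathbf z}>0$ on $[0,1]$, and the airfoil carries a flow symmetric about the $x$-axis. The speeds have a common bound, which is less than $1$ in the compressible model.

These flows have zero circulation. The maximum principle gives $\psi>0$ above the axis, and Hopf's lemma then excludes stagnation for $0<x<1$. Hence all of them are at ideal incidence.

Write $p_{\mathbf z}$ for the surface pressure. Given $p^{\rm ref}\in L^1(0,1)$, define the projected misfit
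$$g_i(\mathbf z)=\int_0^1(p^{\rm ref}-p_{\mathbf z})\,N_i\,dx,\qquad i=0,\dots,n.$$

### 4.1. Convexity

**Lemma 4.2.** *Under Assumption 4.1, put $E(\mathbf z,\mathbf z')=(\mathbf g(\mathbf z)-\mathbf g(\mathbf z'))\cdot(\mathbf z-\mathbf z')$.*

1. *There is $L>0$ such that $\|\mathbf g(\mathbf z)-\mathbf g(\mathbf z')\|^2\le L\,E(\mathbf z,\mathbf z')$ on $\mathcal Z\times\mathcal Z$. In particular, $\mathbf g$ is $L$-Lipschitz.*
2. *For each $\mathbf z'\in\mathcal Z$ there is $\mu>0$ such that $E(\mathbf z,\mathbf z')\ge\mu\|\mathbf z-\mathbf z'\|^2$ for all $\mathbf z\in\mathcal Z$.*
3. *The field $\mathbf g$ is the gradient of a convex function $\Phi$ on $\mathcal Z$.*

*Proof.* Primes denote quantities belonging to $\mathbf z'$. By symmetry, (3.2), and (2.2),
$$E\ge c\iint_{\psi>0}(b+b')\,|\mathbf q-\mathbf q'|^2\,dx\,d\psi.\tag{4.1}$$

(1) Choose a compactly supported Lipschitz function $\chi_i(x,y)$ that vanishes on $y=0$ and equals $yB_i(x)/S_{\mathbf z'}(x)$ on the airfoil $\mathbf z'$. Its support and Lipschitz constant can be bounded uniformly over $\mathcal Z$. Put $\widehat\chi_i=\chi_i(x,Y'(x,\psi))$. On $\psi=0$, this function equals $N_i$ for $x\in[0,1]$ and zero otherwise. Testing (3.1) gives
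$$g_i(\mathbf z)-g_i(\mathbf z')=\iint_{\psi>0}\big[(v-v')\,\partial_x\widehat\chi_i+(p-p')\,\partial_\psi\widehat\chi_i\big]\,dx\,d\psi .$$
Since $(1,a')=b'\rho'\mathbf q'$, we have $|\nabla\widehat\chi_i|\le Cb'|\nabla\chi_i|$. Moreover, $b'\,dx\,d\psi$ is the physical area element. Cauchy–Schwarz and (4.1) bound the integral by $CE^{1/2}$.

(2) On $Q=[\frac14,\frac34]\times[0,1]$, the functions $a'$ and $b'$ are bounded. Put $H=Y-Y'$. The identities
$$b-b'=bb'(\rho'u'-\rho u),\qquad a-a'=b(\rho v-\rho'v')+(b-b')\rho'v'$$
give $|\nabla H|\le Cb\,|\mathbf q-\mathbf q'|$ on $Q$. Thus $I=\iint_Q|\nabla H|$ satisfies
$$I^2\le CE\iint_Qb\le CE(1+I).$$
The trace and Poincaré inequalities in $W^{1,1}(Q)$ give
$$\min_{c\in\mathbb R}\int_{1/4}^{3/4}|f_{\mathbf z}-f_{\mathbf z'}-c|\,dx\le CI.$$
The left side is a norm of $\mathbf z-\mathbf z'$, because $1,N_0,\dots,N_n$ are linearly independent on this interval. The claim follows since $I^2/(1+I)$ is increasing and $\mathcal Z$ is bounded.

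(3) Take a cycle $\mathbf z_1,\dots,\mathbf z_l,\mathbf z_{l+1}=\mathbf z_1$. Summing (3.3) around it gives
$$0\le\sum_kb_{k+1}D(\mathbf q_k,\mathbf q_{k+1})=\operatorname{div}_{x,\psi}\sum_k(Y_k-Y_{k+1})\,(v_k,\ p_k-p_\infty).$$
Integrate over $\psi>0$ as in Proposition 3.2. The result is $\sum_k\mathbf g(\mathbf z_k)\cdot(\mathbf z_k-\mathbf z_{k+1})\ge0$. A cyclically monotone field is contained in the subdifferential of a convex function [14, Theorem 24.8]. Since $\mathbf g$ is continuous, it is the gradient of that function along $\mathcal Z$. ∎

### 4.2. Convergence analysis

Let $P_{\mathcal Z}$ be the Euclidean projection, and consider
$$\mathbf z_{k+1}=P_{\mathcal Z}(\mathbf z_k-t\,\overline{\mathbf g}_k),\qquad \|\overline{\mathbf g}_k-\mathbf g(\mathbf z_k)\|\le\frac\zeta t\,\|\mathbf z_{k+1}-\mathbf z_k\|.\tag{4.2}$$
When the projection is inactive, the error condition is the directional tolerance of [10]. If $\overline{\mathbf g}_k$ is formed from a computed surface pressure, its error is at most the $L^1$ error of that pressure.

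**Theorem 4.3 (Global linear convergence).** *Under Assumption 4.1, $\Phi$ has exactly one stationary point $\mathbf z_*$ on $\mathcal Z$, its minimizer. If $p^{\rm ref}$ is the pressure of a design in $\mathcal Z$, then $\mathbf z_*$ is that design.*

*Let $\mu$ correspond to $\mathbf z_*$ in Lemma 4.2. For $0\le\zeta<1$, $0<t\le(1-\zeta)/L$, and any $\mathbf z_0\in\mathcal Z$, the iterates (4.2) satisfy*
$$\frac\mu2\|\mathbf z_k-\mathbf z_*\|^2\le\Phi(\mathbf z_k)-\Phi(\mathbf z_*)\le\Big(1+\frac{(1-\zeta)\mu t}8\Big)^{-k}\big(\Phi(\mathbf z_0)-\Phi(\mathbf z_*)\big).$$

*Proof.* A stationary point satisfies $\mathbf g(\mathbf z_*)\cdot(\mathbf z-\mathbf z_*)\ge0$ on $\mathcal Z$. Hence
$$\mathbf g(\mathbf z)\cdot(\mathbf z-\mathbf z_*)\ge\mu\|\mathbf z-\mathbf z_*\|^2.\tag{4.3}$$
This gives uniqueness and, by integration along a segment, the first inequality. A design that attains $p^{\rm ref}$ has $\mathbf g=0$ and is stationary.

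Put $\mathbf s=\mathbf z_{k+1}-\mathbf z_k$ and $\delta_k=\Phi(\mathbf z_k)-\Phi(\mathbf z_*)$. The projection inequality gives $\overline{\mathbf g}_k\cdot\mathbf s\le-\|\mathbf s\|^2/t$. Therefore
$$\delta_k-\delta_{k+1}\ge\Big(\frac{1-\zeta}t-\frac L2\Big)\|\mathbf s\|^2\ge\frac{1-\zeta}{2t}\|\mathbf s\|^2 .$$
Testing the projection inequality with $\mathbf z_*$ gives
$$G:=\mathbf g(\mathbf z_{k+1})\cdot(\mathbf z_{k+1}-\mathbf z_*)\le\Big(\frac{1+\zeta}t+L\Big)\|\mathbf s\|\,\|\mathbf z_{k+1}-\mathbf z_*\|\le\frac2t\|\mathbf s\|\,\|\mathbf z_{k+1}-\mathbf z_*\|.$$
Convexity and (4.3) now yield $\delta_{k+1}\le G\le4\|\mathbf s\|^2/(\mu t^2)$. Combining the two estimates for $\|\mathbf s\|^2$ proves the rate. ∎

The function $\Phi$ is different from the least-squares objective of [10], and the method never needs to evaluate it.

## 5. Nonuniqueness away from ideal incidence

In this section the flow is incompressible, and $K$ is a regular airfoil that is not at ideal incidence. An integer $m\ge2$ is fixed. The auxiliary notation of Sections 3 and 4 is no longer in use.

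The plan is to find a nearby airfoil whose linearized pressure map has a kernel, and then to bifurcate from it. The linearized problem is overdetermined by a finite number $k$ of conditions. To meet them, we modify the nose so that it is almost vertical at more than $k$ points. Each such point supplies one free parameter.

### 5.1. Conformal setting and admissible velocities

Let $Z_*$ map the unit disc $\mathbb D$ conformally onto $\Omega\cup\{\infty\}$, with $Z_*(0)=\infty$. Points $\zeta=e^{it}$ of the circle $\mathbb T$ are identified with $t$, and a prime denotes $d/dt$. Put $\Lambda=|d/dt|$. Then $(\operatorname{Im}F)'=\Lambda\operatorname{Re}F$ for holomorphic $F$. If $g$ vanishes near $t$,
$$\Lambda g(t)=-\frac1{4\pi}\int_{\mathbb T}\frac{g(s)\,ds}{\sin^2((t-s)/2)}.\tag{5.1}$$

Let $\Sigma=\{t_L,t_S,t_T\}$ consist of the leading edge, the front stagnation point, and the trailing edge. These three points are distinct. Let $f$ be the complex potential on $\mathbb D$. The rational function $df/d\zeta$ has a double pole at $0$ and simple zeros at $t_S,t_T$, and $f'$ is real on $\mathbb T$. The complex velocity $w_*=df/dZ_*$ has no zero in $\mathbb D$. The potential $f$ stays fixed throughout.

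For a complex velocity $w=u+i\tilde u$, where $\tilde u=-v$, the abscissa along the profile satisfies
$$x'=f'u/|w|^2.\tag{5.2}$$
Thus $u_*$ changes sign at $t_L$ and $t_S$, with simple zeros. It is positive on the open arc $A$ from $t_L$ to $t_T$ that does not contain $t_S$.

Put $d(t)=\prod_{\sigma\in\Sigma}|\sin((t-\sigma)/2)|$, so that $d^2$ is a trigonometric polynomial of degree three. Let $\mathcal S$ be the class of smooth functions $b$ on $\mathbb T\setminus\Sigma$ for which every $d^jb^{(j)}$ is bounded. For $U\subset\mathbb T$, write
$$[b]_U=\max_{j\le m}\ \sup_{U\setminus\Sigma}d^j|b^{(j)}|.$$

Let $\pi\delta\in(0,\pi)$ be the trailing-edge angle. The corner theorem for conformal maps [13, Chapter 3] gives $|Z_*'|\asymp d^{1-\delta}$ and $|w_*|\asymp d^\delta$ near $t_T$. The Kellogg–Warschawski estimates, rescaled on dyadic half-annuli around $t_T$, give $d\,w_*'/w_*\in\mathcal S$. Moreover, $w_*/u_*$ satisfies the bounds of $\mathcal S$ near $t_S$ and $t_T$, and $d\,w_*/u_*$ does so near $t_L$.

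Let $\mathcal A$ be the space of holomorphic functions $\eta$ that are smooth on $\overline{\mathbb D}$, vanish on $\Sigma$, and are $O(\zeta^2)$ at $0$. Fix a small $\varepsilon_0>0$.

**Definition 5.1.** Let $w=w_*+\eta$, with $\eta\in\mathcal A$ and $\sup_{\mathbb D}|\eta/w_*|<\varepsilon_0$.

- The velocity $w$ is *admissible* if $u/u_*$ lies between two positive constants.
- It is *degenerate with nodes* $t_1,\dots,t_N\in A$ if this holds away from the nodes, $u$ has a nondegenerate zero minimum at each node, and $\tilde u$ is constant near each node.

In both cases, put $V=\tilde u'/u$, with $V=0$ near the nodes. Then $dV\in\mathcal S$.

An admissible $w$ defines a profile $Z_w=\int df/w$. This map is single-valued because $\eta=O(\zeta^2)$, and $dZ_w/dZ_*=1+O(\varepsilon_0)$. Points of $\Omega$ can be joined in $\Omega$ by paths of length comparable to their distance. Hence $Z_w\circ Z_*^{-1}$ differs from the identity by a map with Lipschitz constant $O(\varepsilon_0)$, and it is injective. By (5.2), the profile is an airfoil after a translation and a dilation. Its flow is $w$, with the original free stream.

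We use two constructions of elements of $\mathcal A$. Fix a compact subarc $J_0\subset A$.

*Prescribed real part.* The Schwarz integral of a real $\varphi\in C_c^\infty(A)$ lies in $\mathcal A$ if $\varphi$ is orthogonal to $1$, $\cos t$, $\sin t$, and $\cot((t-\sigma)/2)$ for $\sigma\in\Sigma$. These functions are linearly independent on $J_0$. We can therefore correct any $\varphi$, linearly, by an element of a fixed finite-dimensional subspace of $C_c^\infty(J_0)$. Denote the resulting element of $\mathcal A$ by $\mathsf D\varphi$.

*Prescribed source.* For real $r\in C_c^\infty(A)$, put
$$\eta_r(\zeta)=-\frac1\pi\int\log(1-\zeta e^{-it})\,r(t)\,dt .$$
Call $r$ *balanced* if it is orthogonal to
$$1,\quad t,\quad\cos t,\quad\sin t,\quad\log|\sin((t-\sigma)/2)|\ \ (\sigma\in\Sigma).\tag{5.3}$$
Then $\eta_r\in\mathcal A$ and $\operatorname{Im}\eta_r'=r$. For $r$ supported away from the nodes, $\operatorname{Re}\eta_r(t_j)$ and $\operatorname{Re}\eta_r'(t_j)$ are moments of $r$ against
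$$\log|2\sin((t-t_j)/2)|,\qquad\cot((t-t_j)/2).\tag{5.4}$$
The functions in (5.3) and (5.4) are linearly independent on every interval, as their singularities show. A source in any interval free of nodes can thus correct all these quantities simultaneously.

### 5.2. The linearized operator

Let $\mathcal Y_0$ be the closure of $C_c^\infty(\mathbb T\setminus\Sigma)$ in the real space $H^m(\mathbb T)$. It is an algebra. By Hardy's inequality, functions in $\mathcal S$ are bounded multipliers on it. For an integer $n\ge1$, define
$$\mathcal Y=d^{2n}\mathcal Y_0,\qquad \mathcal X=\{F\text{ holomorphic in }\mathbb D,\text{ continuous on }\overline{\mathbb D}:\ F|_\Sigma=0,\ F'\in\mathcal Y+i\mathcal Y\}.$$
The norms are $\|d^{-2n}g\|_{H^m}$ and $\|d^{-2n}F'\|_{H^m}$, respectively. Section 5.5 shows that the linearized pressure map is
$$\mathcal LF=\operatorname{Im}F'-V\operatorname{Re}F .$$

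**Lemma 5.2 (Uniform index).** *Given a neighborhood $U$ of $\Sigma$ and $M>0$, there are $n$ and $k$ with the following property. For every admissible or degenerate $w$ with $[dV]_U<M$, the operator $\mathcal L:\mathcal X\to\mathcal Y$ is Fredholm of index $-k$.*

*Proof.* The map $F\mapsto\operatorname{Im}F'$ is injective on $\mathcal X$. Suppose $g\in\mathcal Y_0$ has no Fourier modes of order at most $3n$ in absolute value, and let $\tilde g$ be its conjugate function. Then $i\,d^{2n}(g+i\tilde g)$ has only positive modes, so it equals $F'$ for a holomorphic $F$. Finitely many further linear conditions on $g$ allow us to take $F\in\mathcal X$.

Thus $F\mapsto\operatorname{Im}F'$ is Fredholm, of some index $-k$. On a closed subspace of finite codimension, it satisfies $\|\operatorname{Im}F'\|_{\mathcal Y}=\|F\|_{\mathcal X}/\sqrt2$.

Near a point of $\Sigma$, use the smooth coordinate $s=\pm d$ and write $dF/ds=s^{2n}G(s)$. Then
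$$F(s)=s^{2n+1}\int_0^1\theta^{2n}G(\theta s)\,d\theta .$$
The averaging operator has norm at most $1/(2n)$ on $H^m$. In particular, $F/d\in\mathcal Y+i\mathcal Y$. Take a fixed cutoff $\chi$ that equals one near $\Sigma$ and is supported in $U$ and in these coordinate neighborhoods. The operator $F\mapsto\chi V\operatorname{Re}F$ has norm at most $CM/n$, with $C$ independent of $n$. The operator $F\mapsto(1-\chi)V\operatorname{Re}F$ is compact. For large $n$, stability of the index proves the claim. ∎

For $t_0\in A$, let $E_{t_0}$ be $-\pi^{-1}\log(1-\zeta e^{-it_0})$ plus the Hermite interpolation polynomial that makes it vanish to order $2n+m+1$ on $\Sigma$. Then
$$\operatorname{Im}E_{t_0}'=\delta_{t_0}+p_{t_0},$$
where $\delta_{t_0}$ is the Dirac mass and $p_{t_0}\in\mathcal Y$ depends smoothly on $t_0$.

A *null function* for $w$ is a nonzero function
$$\Psi=F+\sum_{j=1}^N\tau_jE_{t_j},\quad F\in\mathcal X,\ \tau_j\in\mathbb R,\qquad\text{with}\qquad\mathcal L\Psi=\sum_{j=1}^N\tau_j\delta_{t_j}.$$
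For admissible $w$ there are no nodes, so a null function is a nonzero element of $\ker\mathcal L$.

### 5.3. Transversality

The next lemma shows that perturbations of the airfoil remove every obstruction except one. That remaining obstruction is the lift formula.

Let $A_0$ be the component of $A\setminus\{t_1,\dots,t_N\}$ that ends at $t_T$. Suppose $\tilde u$ is constant on an open interval $J$ with closure in $A_0$. Let $\mathcal R$ be the space of balanced $r\in C_c^\infty(J)$ such that $\operatorname{Re}\eta_r$ and $\operatorname{Re}\eta_r'$ vanish at all nodes. The derivative of $V$ in the direction $\eta_r$ is
$$\dot V_r=(r-V\operatorname{Re}\eta_r)/u .$$
Fix a nonzero, nonnegative $e\in C_c^\infty(A)$.

**Lemma 5.3 (Transversality).** *Let $w$ be as in Lemma 5.2, with $J$ as above. Suppose $\tilde u$ is nonconstant on each arc of $\mathbb T\setminus\Sigma$. If $\Psi$ is a null function and $\psi=\operatorname{Re}\Psi$, then*
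$$\mathcal X\times\mathcal R\times\mathbb R\to\mathcal Y,\qquad(F,r,c)\mapsto\mathcal LF-\dot V_r\psi-ce\tag{5.5}$$
*is surjective.*

*Proof.* The range is closed, because it contains the range of $\mathcal L$. Let $\mathfrak l\in\mathcal Y^*$ annihilate it. The functional $\mathfrak l$ is determined by its restriction $\lambda$, a distribution on $\mathbb T\setminus\Sigma$. We show that $\lambda=0$.

*Step 1: the equation for $\lambda$.* Consider smooth real $g$ that are real parts of holomorphic functions vanishing to order $2n+m+1$ on $\Sigma$. For these, $\mathfrak l(\Lambda g)=\mathfrak l(Vg)$. They are defined by finitely many conditions: the vanishing of jets of $g$ and $\Lambda g$ on $\Sigma$, and of $\int_B\Lambda g$ for the two arcs $B\ne A$ of $\mathbb T\setminus\Sigma$.

Extend $\mathfrak l$ and $\mathfrak l(V\,\cdot)$ to distributions on $\mathbb T$, and introduce multipliers for these conditions. This gives a distribution $\widehat\lambda$ on $\mathbb T$ and constants $c_B$ such that
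$$\widehat\lambda=\lambda\text{ on }A,\qquad\widehat\lambda=\lambda-c_B\text{ on }B,\qquad\Lambda\widehat\lambda=V\lambda\text{ off }\Sigma.\tag{5.6}$$
By ellipticity, $\lambda$ is smooth off $\Sigma$. Let $\Xi$ be holomorphic in $\mathbb D$ with real part $\widehat\lambda$.

*Step 2: a product identity.* For $r\in\mathcal R$ we have
$$\int_Jr\,\psi\lambda/u\,dt=\mathfrak l\big(V\psi\operatorname{Re}\eta_r/u\big).$$
The functional $g\mapsto\mathfrak l(V\psi g/u)$ is defined for smooth $g$ vanishing on $\Sigma$. Extend it to a distribution $\mu$, which equals $V\psi\lambda/u$ off $\Sigma$. The kernel of $r\mapsto\operatorname{Re}\eta_r$ is symmetric. Hence, on $J$, the function $\psi\lambda/u$ equals $\operatorname{Re}\eta_\mu$ plus a combination of the functions (5.3) and (5.4).

That combination is real analytic on $A_0$. Add its holomorphic extension to $\eta_\mu$, together with a multiple of $it$ to account for the mean of $\mu$. We obtain a function $\Theta$, holomorphic in a one-sided neighborhood of $A_0$, such that
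$$\operatorname{Re}\Theta=\psi\lambda/u\ \text{ on }J,\qquad\operatorname{Im}\Theta'=V\psi\lambda/u\ \text{ on }A_0 .$$
Since $V=0$ on $J$, we may subtract imaginary constants to make $\Psi$, $\Xi$, $\Theta$, and $w$ real on $J$. Denote the shifted $w$ by $W=u+ib$. Then $\Psi\Xi-W\Theta$ vanishes on $J$, and consequently on all of $A_0$.

*Step 3: factorization.* On $A_0$, put $h_1=\psi/u$ and $h_2=\lambda/u$, and write
$$\Psi=h_1W+iP_1,\qquad\Xi=h_2W+iP_2,$$
with $P_1,P_2$ real. The equations for $\Psi$ and $\Xi$, together with $b'=Vu$, give $P_j'=-h_j'b$. Also,
$$\operatorname{Im}\Theta=\operatorname{Im}(\Psi\Xi/W)=h_1h_2b+h_1P_2+h_2P_1+P_1P_2\,b/|W|^2 .$$
Differentiating and using $\operatorname{Im}\Theta'=h_1h_2b'$, we find
$$h_1'P_2+h_2'P_1+\big(P_1P_2\,b/|W|^2\big)'=0 .$$
After multiplication by $b$, this becomes
$$\frac{u^2}{|W|^2}\,(P_1P_2)'=b\,\Big(\frac b{|W|^2}\Big)'P_1P_2 .$$
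Since $u>0$ on $A_0$ and $P_1P_2=0$ on $J$, it follows that $P_1P_2=0$ on $A_0$.

The function $b$ is not identically zero on $A_0$. Indeed, $\tilde u$ vanishes at $t_T$, while at the other endpoint $u=0$ and $w\ne0$. Hence there is an interval on which $b\ne0$ and one of the $P_j$ vanishes identically. The corresponding $h_j$ is constant there. By analytic continuation, either $\Psi$ or $\Xi$ is a real multiple of $w$ plus an imaginary constant.

The first alternative is impossible: the original $\Psi$ is nonzero and vanishes to higher order at $t_S$, where $w$ has a simple zero. Thus $\widehat\lambda$ is a multiple of $u$. The condition $\mathfrak l(e)=0$ forces $\widehat\lambda=0$. Finally, (5.6) gives $c_BV=0$ on $B$, so $c_B=0$. Hence $\lambda=0$. ∎

Since $\mathcal L$ is Fredholm, (5.5) restricts to an isomorphism on a closed subspace whose $r$-components span a finite-dimensional space. We call such a subspace a *slice*.

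### 5.4. An airfoil with a nontrivial kernel

**Lemma 5.4 (Many nodes).** *There are $U$ and $M$ such that, for every $N$, there is a degenerate velocity with $N$ nodes and $[dV]_U<M$. Its imaginary part is nonconstant on each arc of $\mathbb T\setminus\Sigma$.*

*Proof. Step 1: a vertical segment.* Let $s$ be the distance from $t_L$ into $A$, and take $0<a\ll b\ll1$. Choose a smooth $\theta$ with values in $[0,1]$ and $|\theta'|\le C/s$. Let it equal one outside $[a,2b]$ and vanish exactly on $I=[2a,b]$. Put
$$w_1=w_*+\mathsf D\big((\theta-1)u_*\big).$$
The function $(\theta-1)u_*$ is $O(b)$ and has bounded derivative. The perturbation therefore tends to zero with $b$, uniformly on $\mathbb T$ and smoothly near $t_S,t_T$. These bounds are uniform in $a$. Fix $b$ small.

Now $u_1=0$ on $I$. On the other side of $t_L$, $u_1=u_*$ is negative with a simple zero. Formula (5.1) gives
$$\Lambda u_1\big|_{s=3a}\ge c\log(1/a)-C_b .$$
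Fix $a$ so small that $\Lambda u_1>0$ on an open subinterval $I_1$ of $I$.

Choose $U$ with closure disjoint from $[a,2b]$ and $J_0$, and put $M=[d\,\tilde u_1'/u_1]_U+1$. These choices do not involve $N$. All remaining perturbations can be made arbitrarily small, uniformly on $\mathbb T$ and in every $C^j(U)$.

*Step 2: double zeros.* Choose distinct $t_1,\dots,t_N\in I_1$. Take a smooth $\varphi\ge0$, supported in $[a,2b]$, that is positive on $I$ except for nondegenerate zeros at the $t_j$. Let $w_2$ be $w_1$ plus a small positive multiple of $\mathsf D\varphi$. Then $u_2>0$ on $A$ except at the $t_j$, and $\Lambda u_2(t_j)>0$.

Fix a smooth $\varrho\ge0$, supported in $(-1,1)$, with integral one. Put
$$\varphi_j^\pm(t)=\kappa\,\varrho\big(\pm(t-t_j)/\kappa-2\big).$$
By (5.1), there are $c_0,c_1>0$ such that, as $\kappa\to0$,
$$(\Lambda\operatorname{Re}\mathsf D\varphi_j^\pm)(t_i)\to-c_0\delta_{ij},\qquad\kappa\,(\Lambda\operatorname{Re}\mathsf D\varphi_j^\pm)'(t_i)\to\mp c_1\delta_{ij}.$$
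For small $\kappa$, we can therefore choose $\alpha_j^\pm$ such that
$$w_3=w_2+\sum_{j,\pm}\alpha_j^\pm\,\mathsf D\varphi_j^\pm\quad\text{satisfies}\quad\tilde u_3'(t_j)=\tilde u_3''(t_j)=0\ \text{ for all }j.$$
The coefficients converge to $\Lambda u_2(t_j)/(2c_0)>0$. The perturbation is thus $O(\kappa)$, and it preserves the sign and the double zeros of $u_2$.

*Step 3: constant imaginary part.* Let $\chi$ be a cutoff equal to one near zero. The source
$$-\sum_j\chi\big((t-t_j)/\kappa_1\big)\,\tilde u_3'(t)$$
tends to zero in $C^{1,1/2}$ as $\kappa_1\to0$. Correct it by a source in $J_0$, also tending to zero, so that the sum $r$ is balanced and $\operatorname{Re}\eta_r$, $\operatorname{Re}\eta_r'$ vanish at the $t_j$. Then $\eta_r\to0$ in $C^2$, and $w_3+\eta_r$ is degenerate for small $\kappa_1$.

On the two arcs ending at $t_L$, $\tilde u$ is nonconstant, because $\tilde u(t_L)\ne0=\tilde u(t_S)=\tilde u(t_T)$. On the third arc, small perturbations preserve nonconstancy. If instead $\tilde u_*$ is constant there, note that $w_3-w_*$ is a nonzero element of $\mathcal A$ with zero real part on that arc. Its imaginary part cannot be constant there, and Step 3 does not change $\tilde u'$ outside $A$. ∎

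Now fix $n$ and $k$ by Lemma 5.2. They do not depend on $N$.

**Proposition 5.5 (Nontrivial kernel).** *There is an admissible velocity that has a null function and satisfies the hypotheses of Lemma 5.3.*

*Proof.* Take a degenerate $w_0$ from Lemma 5.4 with $N>k$. The map
$$(F,\tau)\mapsto\mathcal LF+\sum_j\tau_j(\mathcal LE_{t_j}-\delta_{t_j})$$
from $\mathcal X\times\mathbb R^N$ to $\mathcal Y$ has index $N-k>0$. Hence $w_0$ has a null function $\Psi_0=F_0+\sum_j\tau_jE_{t_j}$. Put $\mathcal J=\{j:\tau_j\ne0\}$. We will replace each Dirac mass by a narrow well in $V$, while making $u$ positive at every node.

Choose $J\subset A_0$ inside the interval around the last node on which $\tilde u_0$ is constant, at a positive distance from that node. Fix a slice for $(w_0,\Psi_0)$.

*Step 1: the velocity.* Put $\ell=\log(1/\varepsilon)$ and $\varrho_\varepsilon(t)=\varrho(t/\varepsilon)/\varepsilon$. Correct $\sum_{j\in\mathcal J}\varrho_\varepsilon(t-t_j)$ to a balanced source $r^\varepsilon$. The correction can be taken bounded, in a fixed finite-dimensional subspace of $C_c^\infty(J)$. Choose also balanced $r_j\in C_c^\infty(J)$ with $\operatorname{Re}\eta_{r_j}(t_i)=\delta_{ij}$. For small $r$ from the slice, define
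$$w=w_0+\eta_r+\varepsilon\Big(\eta_{r^\varepsilon}+\frac\ell\pi\sum_{j=1}^N\beta_j\eta_{r_j}\Big).$$
Here $|\beta_j|\le\frac14$ for $j\in\mathcal J$, and $\beta_j=1$ otherwise.

The bracket is $O(\ell)$. For $|t-t_j|\le\varepsilon^{1/3}$, its real part is at least $\ell/(12\pi)-C$. Near $t_j$ we also have $\operatorname{Re}(w_0+\eta_r)\ge c(t-t_j)^2$, which dominates $\varepsilon\ell$ when $|t-t_j|\ge\varepsilon^{1/3}$. Thus $w$ is admissible for small $\varepsilon$.

For $j\in\mathcal J$ and $|s|\le1$,
$$u(t_j+\varepsilon s)=\varepsilon\Big[\frac\ell\pi(1+\beta_j)+O(1)\Big].\tag{5.7}$$
Moreover,
$$V=V^{\rm out}+\sum_{j\in\mathcal J}\varepsilon\varrho_\varepsilon(t-t_j)/u .$$
The term $V^{\rm out}$ vanishes on fixed neighborhoods of the nodes. As $\varepsilon\to0$, it converges to the coefficient $V_r$ of $w_0+\eta_r$, in the sense that $[d(V^{\rm out}-V_r)]_{\mathbb T}\to0$.

*Step 2: the equations.* For $j\in\mathcal J$, take $g_j\in C[-1,1]$ with $\int g_j\varrho=0$. Set
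$$\Psi=F_0+F+\sum_{j\in\mathcal J}\int(\tau_j+g_j(s))\,\varrho(s)\,E_{t_j+\varepsilon s}\,ds .$$
The equation $\mathcal L\Psi=ce$ holds if
$$\operatorname{Im}(F_0+F)'+\sum_{j\in\mathcal J}\int(\tau_j+g_j)\varrho\,p_{t_j+\varepsilon s}\,ds-V^{\rm out}\operatorname{Re}\Psi-ce=0\quad\text{in }\mathcal Y,\tag{5.8}$$
and, for each $j\in\mathcal J$,
$$\frac\pi\ell\Big[(\tau_j+g_j(s))\,\frac{u(t_j+\varepsilon s)}\varepsilon-\operatorname{Re}\Psi(t_j+\varepsilon s)\Big]=0\quad\text{in }C[-1,1].\tag{5.9}$$
The unknowns are $(F,r,c)$ in the slice and the pairs $(\beta_j,g_j)$, $j\in\mathcal J$.

On the $j$th well, the kernel $\operatorname{Re}E_{t_j+\varepsilon s_1}(t_j+\varepsilon s)$ equals $\pi^{-1}(\ell-\log|s-s_1|)+O(1)$. Hence
$$\operatorname{Re}\Psi(t_j+\varepsilon s)=\ell\tau_j/\pi+O(1).$$
This error term and the one in (5.7) are affine in the unknowns, with bounded coefficients. Consequently, as $\varepsilon\to0$, the left sides of (5.8) and (5.9) converge in $C^1$, on a fixed ball of unknowns, to
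$$\mathcal L_r(\Psi_0+F)-\sum_j\tau_j\delta_{t_j}-ce,\qquad(1+\beta_j)(\tau_j+g_j)-\tau_j .$$
Here $\mathcal L_r$ is the operator with coefficient $V_r$.

The limit system vanishes at the origin. Its derivative there consists of (5.5) and the maps $(\beta_j,g_j)\mapsto\tau_j\beta_j+g_j$. Since $\tau_j\ne0$, this derivative is an isomorphism. The implicit function theorem gives solutions for small $\varepsilon$, tending to the origin.

*Step 3: conclusion.* By ellipticity, $\Psi$ is smooth on $A$, so $\Psi\in\mathcal X$. It is nonzero because it converges to $\Psi_0$ away from the nodes. Cauchy's theorem and integration by parts give
$$0=\operatorname{Im}\oint w\,d\Psi=\int u\,\mathcal L\Psi\,dt=c\int ue\,dt .$$
Thus $c=0$, and $\Psi$ is a null function.

The bound $[dV]_U<M$ persists, and $\tilde u'$ is unchanged outside $A$. Finally, $\tilde u$ is still constant on an interval between the last node and $J$. That interval can serve as the new $J$ in Lemma 5.3. ∎

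### 5.5. Two airfoils with the same pressure

**Theorem 5.6 (Nonuniqueness).** *Let the flow be incompressible, and let $K$ be a regular airfoil that is not at ideal incidence. For every $\varepsilon>0$ and $m\ge2$, there are airfoils $K_1,K_2$ with the following properties.*

1. *In the given free stream, $p_1^+=p_2^+$ and $p_1^-=p_2^-$ on $[0,1]$.*
2. *$K_2$ is not a translate of $K_1$.*
3. *Each $\partial K_i$ is of class $C^m$ away from the trailing edge. Its only vertical tangent is at the leading edge, where its curvature is nonzero.*
4. *Each $\partial K_i$ is the image of $\partial K$ under a map that differs from the identity by at most $\varepsilon$ in the Lipschitz norm.*

*Proof.* Take $\varepsilon_0$ small relative to $\varepsilon$. Let $w$ and $\Psi$ be given by Proposition 5.5, and fix a slice for them. For small $r$ from the slice, put $w_r=w+\eta_r$, and let $Z_r$ be its profile map. For small $F\in\mathcal X$, define a second map
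$$\widehat Z=Z_r+iF/w_r .$$

*Step 1: the second airfoil.* We have $d\widehat Z/dZ_r=1+\omega$, where
$$\omega=i\,(F'-Fw_r'/w_r)/f'\quad\text{on }\mathbb T.$$
The function $\omega$ is holomorphic and bounded in $\mathbb D$, and it is $O(\zeta^2)$ at $0$. On the circle, it is small in $d^{2n-1}(\mathcal Y_0+i\mathcal Y_0)$.

As in Section 5.1, $\widehat Z$ is injective, and the flow past its profile is $\widehat w=w_r/(1+\omega)$. The two profiles share the three points corresponding to $\Sigma$. Their abscissas satisfy $\widehat x=x_r+\nu\,d\,x_r'$, where (5.2) gives
$$\nu=-\frac{\operatorname{Im}F-(\tilde u_r/u_r)\operatorname{Re}F}{f'd}\in d^{2n-1}\mathcal Y_0 .$$
Since $\omega$ is small and vanishes to high order on $\Sigma$, $\widehat x'$ has the sign of $x_r'$. Thus the second profile is an airfoil over the same chord, with the regularity in (3).

*Step 2: the matching equation.* On each arc of $\mathbb T\setminus\Sigma$, let $Q_r(x)$ be the speed of the first airfoil as a function of its abscissa. The pressure diagrams agree exactly when
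$$\mathcal N(r,F):=f'\log\frac{|\widehat w|}{Q_r(\widehat x)}=-f'\big[\log|1+\omega|+B_r(t,\nu)\big]$$
vanishes. Here
$$B_r(t,\nu)=\log Q_r\big(x_r(t)+\nu\,d(t)\,x_r'(t)\big)-\log|w_r(t)| .$$
The functions $d\,x_r''/x_r'$ and $d\,(\log|w_r|)'$ belong to $\mathcal S$. Hence $B_r$ is defined for $|\nu|$ below a fixed constant, and it and all its derivatives in $(r,\nu)$ belong to $\mathcal S$ uniformly. Also $B_r(t,0)=0$ and $\partial_\nu B_r(t,0)=d\operatorname{Re}(w_r'/w_r)$.

The part of $\mathcal N$ that is linear in $F$ is therefore
$$\operatorname{Im}\Big(F'-F\frac{w_r'}{w_r}\Big)+\Big(\operatorname{Im}F-\frac{\tilde u_r}{u_r}\operatorname{Re}F\Big)\operatorname{Re}\frac{w_r'}{w_r}=\operatorname{Im}F'-\frac{\tilde u_r'}{u_r}\operatorname{Re}F=\mathcal L_rF .$$
The remainder is quadratic in $(\operatorname{Re}\omega,\operatorname{Im}\omega,\nu)$, with coefficients that depend smoothly on the unknowns as multipliers on $\mathcal Y_0$. Such products lie in $d^{4n-2}\mathcal Y_0\subset\mathcal Y$. Thus $\mathcal N$ is a smooth map into $\mathcal Y$, and $\mathcal N(r,0)=0$.

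*Step 3: bifurcation.* The map
$$(s,F,r,c)\mapsto s^{-1}\mathcal N\big(r,s(\Psi+F)\big)-ce$$
extends smoothly to $s=0$, where it equals $\mathcal L_r(\Psi+F)-ce$. It vanishes at the origin, and its derivative in $(F,r,c)$ is (5.5). The implicit function theorem on the slice gives, for small $s\ne0$, small $(F,r,c)$ with
$$\mathcal N\big(r,s(\Psi+F)\big)=sce.\tag{5.10}$$
From now on, $\widehat Z$ is formed with $s(\Psi+F)$.

*Step 4: removal of the last obstruction.* Since $df$ is real on the boundary,
$$\oint|\widehat w|^2\,d\widehat x=\operatorname{Re}\oint\widehat w\,df=\operatorname{Re}\oint w_r\,df=\oint|w_r|^2\,dx_r=\oint Q_r(\widehat x)^2\,d\widehat x .$$
The second equality holds because $\widehat w-w_r=O(\zeta^2)$. The last is a change of variable on each arc.

By (5.10), the difference $|\widehat w|^2-Q_r(\widehat x)^2$ is supported in $A$ and has the sign of $sce/f'$. On $A$, $f'$ has constant sign and $\widehat x$ is strictly monotone. The preceding equality forces $c=0$. Hence the pressure diagrams coincide.

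The profiles share their edges, so if they were translates they would be equal. Their conformal maps have the same pole and the same trailing-edge preimage, and would then be equal too. This contradicts $s(\Psi+F)\ne0$.

A common translation and dilation restore the unit chord. Property (4) follows from $dZ_r/dZ_*=1+O(\varepsilon_0)$ and the smallness of $\omega$. ∎

For a regular airfoil at ideal incidence in incompressible flow, any small rotation of the free stream moves the stagnation point off the leading edge. Theorem 5.6 therefore also produces pairs arbitrarily close to ideal configurations. The hypothesis of Theorem 3.3 cannot be replaced by "nearly ideal incidence."

## 6. Conclusion

The position of the front stagnation point decides whether chordwise pressure data can be relied on to identify an airfoil. At ideal incidence, the data determine the shape for every subsonic full-potential flow. For symmetric CST designs, the same identity turns pressure matching into a convex problem. It can be solved globally with inexact flow solutions and without flow or mesh adjoints.

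Away from ideal incidence, two different nearby airfoils can have identical data. No objective that depends only on the chordwise pressure can distinguish them, however accurately the state and adjoint equations are solved. Aligning the stations with the stagnation point, as in Remark 3.4, restores uniqueness.

Two questions are not settled here. The counterexamples are constructed only for incompressible flow. They also have small undulations in the nose, so uniqueness among convex airfoils at arbitrary incidence remains open.
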